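\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hR}{\widehat{R}_N}
\newcommand{\hC}{\widehat{C}_N}
\newcommand{\ept}{\varepsilon_{\mathrm{pt}}}
\newcommand{\eun}{\varepsilon_{\mathrm{unif}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title[The price of subadditivity]{The price of subadditivity in the estimation of the expected shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

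\begin{abstract}
Consider a loss with finite but unknown asymptotic variance $\sigma^2$ and a locally Lipschitz quantile function. Bartl and Eckstein showed that its expected shortfall can be estimated from $N$ i.i.d.\ observations, $K$ of them corrupted, with confidence $1-\delta$ and a leading error of order $\sigma\sqrt{(K+\log(1/\delta))/N}$. Applied to the portfolios of $d$ assets, their estimator is not subadditive. We determine what it costs to keep subadditivity under the same assumptions. For $\delta\le d^{-3}$ and $N$ large enough, the optimal error of a subadditive estimator at a fixed portfolio has order $\sigma\sqrt{d(K+\log_d(1/\delta))/N}$. If the guarantee must hold for all portfolios at once, and also $d\ge7$ and $N\ge d^{\max\{7,\log d\}}$, then the optimal error gains a term of order $\sigma d\sqrt{\log_d(N)/N}$, whereas $\sigma\sqrt{d\log(N)/N}$ suffices without subadditivity. Both rates are attained by a coherent estimator that is computed by one linear program.
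\end{abstract}

\maketitle

\section{Introduction}

The main reason for preferring the expected shortfall to the value at risk is that it is subadditive \cite{ADEH}: the risk of a merged position never exceeds the sum of the risks of its parts. Capital, however, is computed from data. It is therefore the \emph{estimate} that has to be subadditive if limits for single desks are to control the risk reported for a firm. This article asks how accurate such an estimate can be.

Let $X$ be a random vector in $\R^d$, $d\ge2$, holding the losses of $d$ assets, and fix $\alpha\in(0,\frac14]$. For a portfolio $w\in\R^d$ set $\VAR_u(w):=\inf\{t:\P(\langle w,X\rangle\le t)\ge u\}$ and
\[
\ES(w):=\frac1\alpha\int_{1-\alpha}^1\VAR_u(w)\,du,\qquad
\sigma^2(w):=\frac1{\alpha^2}\mathrm{Var}\big[(\langle w,X\rangle-\VAR_{1-\alpha}(w))_+\big].
\]
The second quantity is the variance in the central limit theorem for the expected shortfall. Let $L(w)$ be the Lipschitz constant of $u\mapsto\VAR_u(w)$ on $[1-2\alpha,1-\frac\alpha2]$. We call $w$ \emph{admissible} if $\sigma(w)$ and $L(w)$ are finite.

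Let $X_1,\dots,X_N$ be independent copies of $X$. An adversary, who sees them and may randomize, changes at most $K\ge0$ of them. We observe the result $Z_1,\dots,Z_N$. An estimator is a measurable map that assigns to these data and to each $w$ a real number $\hR(w)$. It is \emph{subadditive} if, for all data,
\[
\hR(w+w')\le\hR(w)+\hR(w')\qquad\text{for all }w,w'\in\R^d.
\]
Estimators may depend on $\alpha$, $K$ and the confidence parameter $\delta\in(0,\frac12]$, but not on the law of $X$. Throughout, $c,C,c_0,c_1,\dots$ are positive absolute constants, and $\asymp$ means equality up to such constants.

\subsection{The plug-in estimator and the median of blocks}

We measure errors on the scale introduced by Bartl and Eckstein \cite{BE}.

\begin{definition}
An estimator has \emph{pointwise accuracy} $\varepsilon$ if for every law of $X$, every adversary and every admissible $w$, with probability at least $1-\delta$,
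\begin{equation}\label{eq:acc}
\big|\hR(w)-\ES(w)\big|\le\varepsilon\,\sigma(w)+\varepsilon^2L(w).
\end{equation}
It has \emph{uniform accuracy} $\varepsilon$ if for every law and every adversary, with probability at least $1-\delta$, \eqref{eq:acc} holds for all admissible $w$ simultaneously. We write $\ept$ and $\eun$ for the infimum of the pointwise and of the uniform accuracies of all \emph{subadditive} estimators.
\end{definition}

The plug-in estimator $\widehat T_N(w)$, the expected shortfall of the empirical law, is subadditive. But its accuracy on clean data is only of order $1/\sqrt{\delta N}$, and one corrupted observation can ruin it. In \cite{BE} it is clipped to an interval around the median of blockwise plug-in estimates. Applied to each portfolio separately, this gives a pointwise accuracy of order
\begin{equation}\label{eq:BE}
\sqrt{\frac{K+\log(1/\delta)}{N}}
\end{equation}
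whenever this number is at most $c\sqrt\alpha$, and no estimator does better. A median of subadditive functions, however, need not be subadditive. So the question arises whether \eqref{eq:BE} is compatible with the property that motivates the expected shortfall.

\subsection{A coherent estimator}

Put $m:=\alpha N$. The plug-in estimator maximizes $\frac1m\sum_i\phi_i\langle w,Z_i\rangle$ over all weights $\phi\in[0,1]^N$ with sum $m$. We keep only those weights for which every scenario can be replaced by a small adjustment of the others.

\begin{definition}\label{def:est}
Let $k\ge1$ be an integer and set $z_i:=(1,Z_i)\in\R^{d+1}$. A vector $\phi\in[0,1]^N$ is \emph{$k$-replaceable} if there is $A\in\R^{N\times N}$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:repl}
\phi_iz_i=\sum_{l=1}^NA_{il}z_l\qquad\text{and}\qquad 2k|A_{ij}|\le\min\{\phi_j,1-\phi_j\}.
\end{equation}
Set
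\[
\hC(w):=\max\Big\{\frac1m\sum_{i=1}^N\phi_i\langle w,Z_i\rangle:\ \phi\text{ is $k$-replaceable and }\sum_{i=1}^N\phi_i=m\Big\}.
\]
\end{definition}

The constraints are linear in $(\phi,A)$, so $\hC(w)$ is the value of a linear program in $N+N^2$ variables. They do not involve $w$. Hence $\hC$ is a maximum of expectations over a fixed set of probabilities on the observed scenarios, that is, a coherent risk measure. In particular it is subadditive. Our first result bounds its error.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,c_1$ such that the following holds. Set
\begin{equation}\label{eq:Lambda}
\Lambda:=\begin{cases}\log(8/\delta)&\text{in the pointwise case},\\ \log(8/\delta)+5d\log N&\text{in the uniform case},\end{cases}
\end{equation}
and $k:=K+\lceil2\Lambda/\log d\rceil$. If $dk\le c_0\alpha N$, then the linear program is feasible for all data, and $\hC$ has pointwise, respectively uniform, accuracy $c_1\sqrt{dk/N}$.
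\end{theorem}

\subsection{The price of subadditivity}

Unlike \eqref{eq:BE}, this bound contains the number of assets even when only one portfolio is of interest. That is unavoidable. Set
\[
\kappa:=K+\frac{\log(1/\delta)}{\log d}.
\]

\begin{theorem}\label{thm:pt}
There is an absolute constant $c_2$ such that if $\delta\le d^{-3}$ and $d\kappa\le c_2\alpha N$, then
\[
\ept\asymp\sqrt{\frac{d\kappa}{N}}.
\]
The ratio of the two sides tends to $1$ along every sequence of parameters with $\delta\le d^{-3}$, $d\to\infty$, $\kappa/\log d\to\infty$ and $d\kappa/(\alpha N)\to0$.
\end{theorem}

In this range, subadditivity multiplies the number of corrupted observations by $d$, and $\log(1/\delta)$ by $d/\log d$. If there are many assets compared with $1/\delta$, then nothing of the improvement over the plug-in estimator survives.

\begin{proposition}\label{prop:cheb}
There is an absolute constant $c_3$ such that if $K=0$, $\delta\le c_3$, $d\ge\delta^{-2}$ and $\alpha N\ge1/\delta$, then $\ept\asymp1/\sqrt{\delta N}$. This order is attained by the plug-in estimator.
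\end{proposition}

\subsection{All portfolios at once}

A portfolio that is chosen after looking at the data requires a uniform guarantee. Without subadditivity, a trimmed estimator has uniform accuracy of order
\begin{equation}\label{eq:free}
\sqrt{\frac{K+\log(1/\delta)+d\log N}{N}}
\end{equation}
whenever this is at most $c\sqrt\alpha$; see Remark \ref{rem:free}. As \eqref{eq:free} already contains a factor $d$, one might hope that subadditivity is now free, at least for clean data and moderate confidence. For the mean this is so: the sample mean is linear in $w$ and has uniform accuracy $\sqrt{d/(\delta N)}$ relative to the standard deviation of $\langle w,X\rangle$. For the expected shortfall the dimension is paid twice.

\begin{theorem}\label{thm:unif}
There are absolute constants $c_4,c_5$ such that the following holds. Let $d\ge7$ and $\nu:=\log N/\log d\ge7$.
\begin{enumerate}
\item[(a)] If $\nu d^2\le\alpha N$, then for all $K\ge0$ and $\delta\le\frac12$,
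\[
\eun\ge c_4\sqrt{\frac{\nu\,d^{\,2-5/\nu}}{N}}.
\]
\item[(b)] If $\nu\ge\log d$, $\delta\le d^{-3}$ and $d\kappa+\nu d^2\le c_5\alpha N$, then
\[
\eun\asymp\sqrt{\frac{d\kappa+\nu d^2}{N}}.
\]
\end{enumerate}
\end{theorem}

All lower bounds use subadditivity only. They require neither monotonicity nor homogeneity, and no limit on computation. The orders in Theorem \ref{thm:pt} and Theorem \ref{thm:unif}(b) are attained by $\hC$.

\subsection{Related literature}

That subadditivity and robustness are in conflict was pointed out by Cont, Deguest and Scandolo \cite{CDS}, in the sense of qualitative robustness; see also \cite{KSZ}. They proposed the range value at risk, a trimmed expected shortfall that is robust but not subadditive. Aichele, Cialenco, Jelito and Pitera \cite{ACJP} characterize the estimators that are coherent as functions of a scalar sample in $\R^N$. We ask for subadditivity only among the portfolios of $d$ assets, and the estimator sees the joint data. The conflict then becomes quantitative. Finite-sample bounds for robust estimators of the expected shortfall are given in \cite{BE} and, for learning problems and dependent data, in \cite{MMAR,LT}. These works use medians of blocks. We are not aware of earlier minimax rates for heavy-tailed or corrupted data under a subadditivity constraint.

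The closest result concerns the mean. Chen and Cherapanamjeri \cite{CC} showed that robust estimation of a mean vector in the Mahalanobis norm loses a factor of about $\sqrt d$ when only an unknown finite covariance is assumed. Lemma \ref{lem:simple} below is a version of their idea of hiding a direction of small variance among $d$ similar ones. Under an additional equivalence of moments, Lugosi and Mendelson \cite{LM24} estimate the mean with direction-dependent accuracy and without this loss. As noted above, the term $\nu d^2$ has no counterpart for the mean.

Several ingredients of our proofs have precedents. The analysis of trimmed sums by truncation follows the pattern of \cite{LM21}. Lemma \ref{lem:env} combines Carath\'eodory's theorem with the inequality of Embrechts, Liu and Wang \cite{ELW} for the range value at risk. The matrix in \eqref{eq:repl} resembles an affine decision rule in robust optimization \cite{BGGN}. Downweighting observations until none has a large leverage is the idea behind the M-estimators of \cite{Mar} and the reweighting in \cite{CLMMPS}, and a related rescaling is used in \cite{Che} to compute approximate centerpoints. The point of \eqref{eq:repl} is that the weights which pass the test form a convex set.

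\subsection{Extensions and limitations}

As in \cite{BE}, the estimator does not know $\sigma(w)$, and our lower bounds rely on this. If an error bound $|\hR(w)-\ES(w)|\le\rho(w)$ held for all $w$ with a \emph{known} function $\rho$, then the largest subadditive minorant of $\hR+\rho$ would lie between $\ES$ and $\ES+2\rho$. Also as in \cite{BE}, the hard laws are discrete, with rare and large losses. The price may be smaller under further moment assumptions.

Two ranges remain open. We do not determine $\ept$ for $\delta>d^{-3}$ outside Proposition \ref{prop:cheb}. And when $N$ is a fixed power of $d$, our bounds on $\eun^2$ differ by a factor of up to $d^{5/\nu}$.

\subsection{Structure of the paper}

Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:lower} contains the lower bounds and completes the proofs of Theorem \ref{thm:pt}, Proposition \ref{prop:cheb} and Theorem \ref{thm:unif}.

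\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

For $v\in\R^N$ and $s\in(0,N]$ let $v^*(s)$ be the $\lceil s\rceil$-th largest coordinate of $v$. For $S\subset\{1,\dots,N\}$ with $|S|\le N-m$ set
\begin{align*}
T^S(v)&:=\max\Big\{\frac1m\sum_i\phi_iv_i:\ \phi\in[0,1]^N,\ \sum_i\phi_i=m,\ \phi=0\text{ on }S\Big\}\\
&\phantom{:}=\min_{t\in\R}\Big\{t+\frac1m\sum_{i\notin S}(v_i-t)_+\Big\}.
\end{align*}
The equality is linear programming duality. The function $T^S$ is sublinear, ignores the coordinates in $S$, and decreases as $S$ grows. For integers $0\le j\le N-m$, the trimmed expected shortfall is
\[
T_j(v):=\min_{|S|\le j}T^S(v)=\frac1m\int_j^{j+m}v^*(s)\,ds.
\]
Write $\bX w:=(\langle w,X_i\rangle)_{i\le N}$ and $\bZ w:=(\langle w,Z_i\rangle)_{i\le N}$. Adding the corrupted indices to $S$ shows that, for $K\le j\le N-m-K$,
\begin{equation}\label{eq:corr}
T_{j+K}(\bX w)\le T_j(\bZ w)\le T_{j-K}(\bX w).
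\end{equation}

The proof rests on a deterministic fact: $\hC$ lies between two trimmed estimators.

\begin{proposition}\label{prop:sand}
If $m+4dk\le N$, then the linear program is feasible and, for all data and all $w$,
\[
T_{4dk}(\bZ w)\le\hC(w)\le T_k(\bZ w).
\]
\end{proposition}

For the lower estimate we need replaceable weights that waste little mass.

\begin{lemma}\label{lem:exist}
For every nonempty $I\subset\{1,\dots,N\}$ there is a $k$-replaceable $\phi$ that vanishes outside $I$ and satisfies $\sum_i\phi_i\ge|I|-2k(d+1)$.
\end{lemma}

\begin{proof}
Let $E$ be the span of $(z_i)_{i\in I}$, let $D\le d+1$ be its dimension, and fix $\eta>0$. For $\phi\in[0,1]^I$ put $\psi_j:=\min\{\phi_j,1-\phi_j\}+\eta$. Let $\|\cdot\|_\phi$ be the norm on $E$ with unit ball $\sum_{j\in I}\psi_j[-z_j,z_j]$. Its dual norm is $|u|_\phi=\sum_{j\in I}\psi_j|\langle u,z_j\rangle|$.

\emph{Step 1:} We recall the standard bound
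\begin{equation}\label{eq:sens}
\sum_{i\in I}\psi_i\|z_i\|_\phi\le D.
\end{equation}
Choose $u_1,\dots,u_D\in E$ with $|u_l|_\phi=1$ and maximal absolute determinant. By Cramer's rule, every $u$ with $|u|_\phi\le1$ has coordinates in $[-1,1]$ in this basis. Hence $\|z\|_\phi\le\sum_l|\langle u_l,z\rangle|$, and the left side of \eqref{eq:sens} is at most $\sum_l|u_l|_\phi=D$.

\emph{Step 2:} Since $z_i\neq0$, the map
\[
\phi\mapsto\Big(\min\Big\{1,\frac1{2k\|z_i\|_\phi}\Big\}\Big)_{i\in I}
\]
is continuous from $[0,1]^I$ to itself. By Brouwer's theorem it has a fixed point $\phi$. Then $\|\phi_iz_i\|_\phi\le\frac1{2k}$, so $\phi_iz_i=\sum_{j\in I}A_{ij}z_j$ for some $A$ with $2k|A_{ij}|\le\psi_j$. If $\phi_i<1$, then
\[
2k\psi_i\|z_i\|_\phi=\frac{\psi_i}{\phi_i}\ge1-\phi_i.
\]
By \eqref{eq:sens}, $\sum_{i\in I}(1-\phi_i)\le2kD$. Now let $\eta\to0$ along a sequence for which $(\phi,A)$ converges, and extend the limit by zero.
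\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sand}]
Put $v:=\bZ w$ and $n:=\lceil m\rceil+2k(d+1)$, so that $n\le m+4dk$. Apply Lemma \ref{lem:exist} to the indices of the $n$ largest coordinates of $v$. The resulting weights have sum at least $m$. The replaceable vectors form a convex set containing $0$, so we may scale the weights down to sum $m$. This proves feasibility. As the weights are at most $1$,
\[
\hC(w)\ge\frac1m\int_{n-m}^nv^*(s)\,ds\ge T_{4dk}(v).
\]

For the other inequality, let $(\phi,A)$ be feasible, let $|S|\le k$, and put $S':=\{i\in S:\phi_i>0\}$. By \eqref{eq:repl}, $\sum_{i\in S'}|A_{ij}|\le\phi_j/2$. The contraction principle therefore gives $t\in\R^{S'}$ with $\|t\|_\infty\le2$ and
\[
t_j=1+\frac1{\phi_j}\sum_{i\in S'}t_iA_{ij}\qquad\text{for }j\in S'.
\]
Set $t_j:=0$ outside $S'$ and $\phi'_j:=\phi_j+\sum_{i\in S'}t_iA_{ij}-t_j\phi_j$. Then $\phi'=0$ on $S'$, and $|\phi'_j-\phi_j|\le\min\{\phi_j,1-\phi_j\}$ outside $S'$. Thus $\phi'\in[0,1]^N$ and $\phi'=0$ on $S$. Moreover $\sum_j\phi'_jz_j=\sum_j\phi_jz_j$ by \eqref{eq:repl}. So $\phi'$ has sum $m$, and
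\[
\frac1m\sum_j\phi_jv_j=\frac1m\sum_j\phi_j'v_j\le T^S(v).
\]
Maximize over $\phi$ and minimize over $S$.
\end{proof}

It remains to study trimmed estimators on clean data. For an admissible $w$, drop $w$ from $\ES$, $\sigma$ and $L$, and write
\[
V:=\langle w,X\rangle,\qquad q:=\VAR_{1-\alpha}(w),\qquad W:=(V-q)_+/\alpha.
\]
Let $V_i$ and $W_i$ be the values at $X_i$. Then $\ES=q+\E W$ and $\sigma^2=\mathrm{Var}[W]$. Since $\P(W>0)\le\alpha$, we have $(\E W)^2\le\alpha\E W^2$, and hence $\E W\le\sigma$. We split the error into a \emph{linear term} and a \emph{remainder}:
\begin{equation}\label{eq:dec}
T_j(\bX w)-\ES=\mathcal L_j-\mathcal E_j,
\end{equation}
where, with $v=\bX w$,
\[
\mathcal L_j:=\min_{|S|\le j}\frac1N\sum_{i\notin S}W_i-\E W,\qquad
\mathcal E_j:=\frac1m\int_{j+m}^N(v^*-q)_+\,ds+\frac1m\int_j^{j+m}(q-v^*)_+\,ds.
\]
Note that $\mathcal E_j\ge0$.

We use two classical inequalities. Let $P$ be the law of $X$, let $P_N$ be the empirical law of $X_1,\dots,X_N$, and let $x>0$.
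\begin{enumerate}
\item[(A)] If a class of sets has at most $s$ traces on any $2N$ points, then with probability at least $1-8e^{-x}$ all its members $H$ satisfy
\[
\big|\sqrt{P_N(H)}-\sqrt{P(H)}\big|\le C\sqrt{(\log s+x)/N}.
\]
This follows from the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Half-spaces of $\R^d$ have at most $(n+1)^{d+1}$ traces on $n$ points.
\item[(B)] Consider a separable VC-subgraph class of dimension at most $D$, with $D\ge1$, whose members $f$ satisfy $Pf^2\le1$ and $|f|\le t$ for some $t\ge1$. With probability at least $1-2e^{-x}$, all members satisfy
\[
|P_Nf-Pf|\le C\big(\sqrt{y/N}+ty/N\big),\qquad y:=D\log(2t)+x.
\]
This is Talagrand's inequality combined with the moment bound for VC classes \cite[Sections 3.3, 3.5 and 3.6]{GN}. For one function it follows from Bernstein's inequality, with $y=x$.
\end{enumerate}
In the next two lemmas $\Lambda$ is as in \eqref{eq:Lambda}. The conclusions hold for one fixed admissible $w$ in the pointwise case, and for all admissible $w$ simultaneously in the uniform case.

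\begin{lemma}\label{lem:lin}
Let $b,h$ be integers with $2\le b\le N$ and $\Lambda\le h\le c\alpha N$, and set $j:=\lceil\Lambda/\log b\rceil$. With probability at least $1-\delta/2$,
\[
\mathcal L_j\le C\sigma\sqrt{\frac{\Lambda\,b\log b}N}
\qquad\text{and}\qquad
\mathcal L_h\ge-\sigma\Big(\sqrt{\frac hN}+\frac hN+C\sqrt{\frac\Lambda N}\Big).
\]
\end{lemma}

\begin{proof}
Put $t_0:=\frac12\sqrt{N/h}$ and $t_1:=\sqrt{8bN/j}$. Both lie in $[1,3N]$. Set $W^t:=\min\{W,\E W+t\sigma\}$.

\emph{Step 1:} With probability at least $1-\delta/4$,
\begin{equation}\label{eq:trunc}
|P_NW^t-\E W^t|\le C\sigma\Big(\sqrt{\frac\Lambda N}+\frac{t\Lambda}N\Big)\qquad\text{for }t=t_0,t_1.
\end{equation}
If $\sigma=0$, then $W^t$ vanishes identically. Otherwise $(W^t-\E W)/\sigma$ has values in $[-1,t]$ and second moment at most $1$. As a function of $X$, it is an affine function clipped at two constants. Such functions form a VC-subgraph class of dimension at most $Cd$, so (B) gives \eqref{eq:trunc}.

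\emph{Step 2:} With probability at least $1-\delta/4$, fewer than $j$ of the $W_i$ exceed $\E W+t_1\sigma$.

By Chebyshev's inequality, the half-space $\{W>\E W+t_1\sigma\}$ has probability at most $p:=j/(8bN)$. For a fixed $w$ the claim follows from $\binom Njp^j\le b^{-j}\le e^{-\Lambda}$.

In the uniform case, draw $(4b-1)N$ further observations. A half-space of probability at most $p$ contains fewer than $j$ of them with probability at least $\frac12$. So it suffices to bound, at the cost of a factor $2$, the probability that some half-space contains at least $j$ old and fewer than $j$ new points. Condition on the $4bN$ points up to their order. A trace with $n$ points can qualify only if at least $i:=\max\{j,\lceil n/2\rceil\}$ of them are old. This has probability at most $\binom ni(4b)^{-i}\le b^{-j}$. There are at most $(4bN+1)^{d+1}\le N^{5d}$ traces, and $2N^{5d}e^{-\Lambda}=\delta/4$.

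\emph{Step 3:} Work on both events. Removing the observations in Step 2 gives $\mathcal L_j\le P_NW^{t_1}-\E W^{t_1}$. The first claim follows from \eqref{eq:trunc} and $j\ge\Lambda/\log b$.

Next, $(y-t)_+\le y^2/(4t)$ yields $\E W-\E W^{t_0}\le\sigma/(4t_0)$. Since $W\ge W^{t_0}$ and $W^{t_0}\le(1+t_0)\sigma$,
\[
\mathcal L_h\ge P_NW^{t_0}-\E W^{t_0}-\frac\sigma{4t_0}-\frac{h(1+t_0)\sigma}N.
\]
Here $\frac1{4t_0}+\frac{ht_0}N=\sqrt{h/N}$, and $t_0\Lambda/N\le\sqrt{\Lambda/N}$ because $h\ge\Lambda$.
\end{proof}

\begin{lemma}\label{lem:rem}
Let $h\ge0$ be an integer with $\max\{h,\Lambda\}\le c\alpha N$. With probability at least $1-\delta/2$,
\[
\mathcal E_h\le CL\Big(\frac\Lambda N+\frac{h^2}{\alpha N^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\beta:=h/N$ and $\gamma:=C\sqrt{\alpha\Lambda/N}$. For small $c$, both are at most $\alpha/2$. By the definition of $L$,
\begin{align*}
\P(V>q)&\le\alpha,&\P(V>q+L\gamma)&\le\alpha-\gamma,\\
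\P(V\ge q)&\ge\alpha,&\P(V\ge q-L(\gamma+\beta))&\ge\alpha+\gamma+\beta.
\end{align*}
Apply (A) to these four half-spaces, or to all half-spaces in the uniform case. The four right sides are at most $2\alpha$. Hence, if the constant in $\gamma$ is large enough, then with probability at least $1-\delta/2$ the four inequalities hold for $P_N$ up to an error $\gamma$.

On this event the first integrand in $\mathcal E_h$ is at most $L\gamma$, and it vanishes for $s>m+\gamma N$. The second is at most $L(\gamma+\beta)$, and it vanishes for $s\le m-\gamma N$. Thus $\mathcal E_h\le L(\gamma^2+(\gamma+\beta)^2)/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use the two lemmas with $b:=\lceil\sqrt d\rceil$ and $h:=5dk$. Then $j\le k-K$ and $\Lambda\le k\log d\le h$. Proposition \ref{prop:sand}, \eqref{eq:corr} and \eqref{eq:dec} give
\[
\mathcal L_h-\mathcal E_h\le\hC(w)-\ES(w)\le\mathcal L_j.
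\]
Moreover $\Lambda b\log b\le Cdk$ and $h^2/(\alpha N^2)\le h/N$. So, with probability at least $1-\delta$, the error is at most $C\sigma(w)\sqrt{dk/N}+CL(w)\,dk/N$.
\end{proof}

\begin{remark}\label{rem:free}
Take instead $b=2$ and $h=2K+j$. By \eqref{eq:corr}, the same argument shows that $w\mapsto T_{K+j}(\bZ w)$ has accuracy $C\sqrt{(K+\Lambda)/N}$ whenever $K+\Lambda\le c\alpha N$. In the uniform case this is \eqref{eq:free}.
\end{remark}

\section{On the optimality}\label{sec:lower}

All laws in the lower bounds have finite support. The \emph{intensity} of a set is $N$ times its probability. We specify a law by the intensities of its nonzero atoms, and place the remaining mass at $0$. We write $e_1,\dots,e_d$ for the coordinate vectors, $\one_B:=\sum_{b\in B}e_b$ and $\one:=e_1+\dots+e_d$.

Call a portfolio $u$ \emph{simple with intensity $\lambda$} if $\langle u,X\rangle$ takes its values in $(-\infty,0]\cup\{m\}$ and
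\[
\P(\langle u,X\rangle=m)=\frac\lambda N\le\frac\alpha2,\qquad\P(\langle u,X\rangle<0)<\frac12.
\]
Then the quantile function vanishes on $[1-2\alpha,1-\frac\alpha2]$. Hence $L(u)=0$, $\ES(u)=\lambda$ and $\sigma^2(u)\le N\lambda$. With $r:=\varepsilon\sqrt N$, inequality \eqref{eq:acc} implies
\begin{equation}\label{eq:simple}
|\hR(u)-\lambda|\le r\sqrt\lambda.
\end{equation}

Until Section \ref{sec:unif}, $\hR$ denotes a subadditive estimator with pointwise accuracy $\varepsilon$. The next lemma says that it has to ignore losses that were seen only a few times, even if they are genuine.

\begin{lemma}\label{lem:thin}
Let $u$ be simple with intensity $\lambda$. Evaluate $\hR$ on an uncorrupted sample, and let $N_u$ be the number of observations at which $u$ has a positive loss. For $\theta\in(0,1]$ and every integer $n\ge0$,
\[
\P\big(\hR(u)>\theta\lambda+r\sqrt{\theta\lambda}\ \text{ and }\ N_u\le K+n\big)\le\delta\theta^{-n}.
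\]
\end{lemma}

\begin{proof}
Replace each of the $N_u$ observations by $0$, independently and with probability $1-\theta$. The result is an i.i.d.\ sample from a law under which $u$ is simple with intensity $\theta\lambda$. Under that law, consider the adversary who draws the original sample from its conditional distribution and presents it whenever this takes at most $K$ changes.

Given an original sample with $N_u\le K+n$, at most $K$ observations are replaced with probability at least $\theta^n$. So \eqref{eq:simple} fails under the new law with probability at least $\theta^n$ times the probability in the statement.
\end{proof}

\subsection{The minimax rate}

If each of $d$ assets has to be ignored, then by subadditivity their sum has to be ignored too.

\begin{lemma}\label{lem:simple}
Let $\delta\le\frac1{4d}$ and $\eta\in(0,\frac12)$, and set
\[
n:=\Big\lfloor\frac{\log(1/(4d\delta))}{\log(d/\eta^2)}\Big\rfloor,\qquad k:=K+n.
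\]
If $\lambda>0$ satisfies $d\lambda\le\alpha N/2$ and $\P(\mathrm{Bin}(N,\lambda/N)>k)\le\frac1{4d}$, then $r\ge(1-2\eta)\sqrt{d\lambda}$.
\end{lemma}

\begin{proof}
We may assume $r\le\sqrt{d\lambda}$. Give intensity $\lambda$ to each of $me_1,\dots,me_d$. Then every $e_a$ is simple with intensity $\lambda$, and $\one$ is simple with intensity $d\lambda$. For $\theta:=\eta^2/d$ we have $\theta\lambda+r\sqrt{\theta\lambda}\le2\eta\lambda$ and $\delta\theta^{-n}\le\frac1{4d}$.

By Lemma \ref{lem:thin}, with probability at least $\frac12$ we have $\hR(e_a)\le2\eta\lambda$ for all $a$. With positive probability \eqref{eq:simple} also holds for $\one$, and then
\[
d\lambda-r\sqrt{d\lambda}\le\hR(\one)\le\sum_a\hR(e_a)\le2\eta\,d\lambda.\qedhere
\]
\end{proof}

If $k$ is much smaller than $\log d$, then $\lambda\asymp k$ is not allowed here, because some assets would show more than $k$ losses. We get around this by letting each loss hit two assets. An asset with many losses can then be hedged by its partners.

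\begin{lemma}\label{lem:graph}
Let $d\ge2^{40}$, $\delta\le d^{-3}$, $\kappa\le200\log d$ and $d\kappa\le c\alpha N$. Then $r^2\ge c'd\kappa$ for an absolute constant $c'>0$.
\end{lemma}

\begin{proof}
Put $\ell:=\log(1/\delta)/\log d\ge3$, $n:=\lfloor\ell/3\rfloor$ and $k:=K+n$. Then $k\ge1$ and $\kappa/6\le k\le\kappa$. Set $\lambda:=k/4000$ and $\theta:=2^{-10}/d$.

Let $P$ give intensity $\lambda/d$ to $m(e_a+e_b)$ for every pair $\{a,b\}$. We regard the sample as a multigraph on $\{1,\dots,d\}$. The total intensity is $\mu:=\lambda(d-1)/2$. It suffices to rule out $r^2\le\mu/4$. Under this assumption,
\[
\tau:=\theta\lambda+r\sqrt{\theta\lambda}<\lambda/32.
\]

\emph{Step 1:} With probability at least $1-d^{-1/4}$ the following holds. Whenever $B$ is a set of neighbours of a vertex $a$, and at most $k$ edges join $a$ to vertices outside $B$,
\begin{equation}\label{eq:hedge}
\hR(e_a)\le\tau+\sum_{b\in B}\hR(e_b).
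\end{equation}

Fix $a$ and $B\not\ni a$, and put $u:=e_a-\one_B$. Let $P_{a,B}$ be obtained from $P$ by raising the intensity of each edge $\{a,b\}$, $b\in B$, to $1$. Under $P_{a,B}$ the mass at $0$ exceeds $\frac12$, and $u$ is simple with intensity at most $\lambda$. The number $N_u$ counts the edges from $a$ to vertices outside $B$. By Lemma \ref{lem:thin}, the event $\{\hR(u)>\tau,\ N_u\le k\}$ has probability at most $\delta\theta^{-n}$ under $P_{a,B}$.

On samples in which every $b\in B$ is a neighbour of $a$, the likelihood ratio of $P$ to $P_{a,B}$ is at most
\[
(\lambda/d)^{|B|}(1+2|B|/N)^N\le(e^2\lambda/d)^{|B|}.
\]
Sum over $a$ and $B$, and use $\exp(e^2\lambda)\le d^{1/2}$ and $\theta^{-1}\le d^{5/4}$. Under $P$, the probability that $\hR(u)>\tau$ for some pair $(a,B)$ as in the claim is at most
\[
d\exp(e^2\lambda)\,\delta\theta^{-n}\le d^{3/2-7\ell/12}\le d^{-1/4}.
\]
Outside this event, \eqref{eq:hedge} follows from subadditivity.

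\emph{Step 2:} Call a vertex \emph{heavy} if its degree exceeds $k$. Call a self-avoiding path \emph{relevant} if all its vertices, except possibly the last, are heavy. Single vertices count as relevant paths.

Fix a path or a cycle with $t\ge1$ edges, together with the indices of the observations that form these edges. If $t$ specified vertices on it are heavy, then at least $(k-1)t/2$ other observations touch these vertices. The number of such observations is binomial with mean at most $\lambda t$. For $k\ge2$, the conditional probability is therefore at most $(4e\lambda/k)^{kt/4}\le2^{-kt}$. For $k=1$ we bound it by $1$. In both cases its product with $\lambda^t$ is at most $4000^{-t}$.

There are at most $N^t$ choices of indices, and the edges appear at given indices with probability $(\lambda/(dN))^t$. So the expected number of relevant paths is at most $d\sum_{t\ge0}4000^{-t}\le2d$. Likewise, the expected number of cycles of heavy vertices, double edges included, is at most $\sum_{t\ge2}4000^{-t}$. Hence, with probability at least $0.7$, the heavy vertices span a forest and there are at most $8d$ relevant paths.

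\emph{Step 3:} With positive probability, the events of Steps 1 and 2 occur and \eqref{eq:acc} holds at $\one$. Root each tree of the forest. Use \eqref{eq:hedge} with $B=\emptyset$ if $a$ is not heavy. If $a$ is heavy, let $B$ consist of all its neighbours other than its parent. Induction from the leaves shows that $\hR(e_a)$ is at most $\tau$ times the number of relevant paths that start at $a$. Therefore
\[
\hR(\one)\le8d\tau<\lambda d/4\le\mu.
\]
But $\one/2$ is simple with intensity $\mu$, so $\ES(\one)=2\mu$, $\sigma(\one)\le2\sqrt{N\mu}$ and $L(\one)=0$. Thus \eqref{eq:acc} gives $\hR(\one)\ge2\mu-2r\sqrt\mu\ge\mu$, a contradiction.
\end{proof}

For the exact constant we use a second estimator. It trims less than $\hC$, but we have no efficient way to compute it.

\begin{lemma}\label{lem:env}
Let $m+(d+1)k\le N$. Define $\widehat E_N(w)$ as the infimum of $\sum_lT_k(\bZ w_l)$ over all finite decompositions $w=\sum_lw_l$. Then $\widehat E_N$ is a subadditive estimator, and
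\[
T_{(d+1)k}(\bZ w)\le\widehat E_N(w)\le T_k(\bZ w).
\]
\end{lemma}

\begin{proof}
Subadditivity and the upper bound are clear, and $\widehat E_N$ is measurable as an infimum of continuous functions. Fix a decomposition. By Carath\'eodory's theorem for cones, there are $t_l\ge0$, at most $d+1$ of them nonzero, with $w=\sum_lt_lw_l$ and $\sum_lT_k(\bZ w_l)=\sum_lt_lT_k(\bZ w_l)$. For $t_l>0$ choose $S_l$ with $|S_l|\le k$ and $T_k(\bZ w_l)=T^{S_l}(\bZ w_l)$. If $S$ is the union of these sets, then
\[
T_{(d+1)k}(\bZ w)\le T^S(\bZ w)\le\sum_lt_lT^S(\bZ w_l)\le\sum_lt_lT_k(\bZ w_l).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pt}]
\emph{Step 1: The order.} Since $\kappa\ge3$, the parameter in the pointwise case of Theorem \ref{thm:upper} is at most $5\kappa$. This gives the upper bound. For the lower bound note that $\delta\le d^{-3}\le\frac1{4d}$. There are three cases.

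If $\kappa\ge200\log d$, use Lemma \ref{lem:simple} with $\eta=\frac14$. As $4d\le d^3$ and $16d\le d^5$, we have $k\ge(\kappa-8)/5\ge\kappa/10$. For $\lambda:=k/8$ the binomial tail is at most $(e/8)^k\le d^{-20}$. Hence $r^2\ge d\kappa/320$.

If $\kappa<200\log d$ and $d\ge2^{40}$, use Lemma \ref{lem:graph}.

Otherwise $d\kappa$ is bounded by an absolute constant, and Lemma \ref{lem:simple} with $\eta=\frac14$ and $\lambda=\frac1{4d}$ gives $r\ge\frac14$.

\emph{Step 2: The constant.} Fix $\eta\in(0,\frac12)$ and consider a sequence as in the theorem. In Lemma \ref{lem:simple} we then have $k=(1-o(1))\kappa$. Since $k/\log d\to\infty$, Chernoff's inequality shows that $\lambda:=(1-\eta)k$ is eventually allowed. Thus
\[
\liminf\frac{N\ept^2}{d\kappa}\ge(1-2\eta)^2(1-\eta).
\]

Conversely, let $\Lambda=\log(8/\delta)$, $b:=\lceil d^{1-\eta}\rceil$ and $j:=\lceil\Lambda/\log b\rceil$. Use $\widehat E_N$ with $k:=K+j$, and set $h:=(d+2)k$. By Lemma \ref{lem:env}, \eqref{eq:corr} and \eqref{eq:dec}, its error lies between $\mathcal L_h-\mathcal E_h$ and $\mathcal L_j$. We have
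\[
h\le(1+o(1))\frac{d\kappa}{1-\eta}=o(\alpha N),\qquad\Lambda b\log b\le kb\log^2b=o(h).
\]
By Lemmas \ref{lem:lin} and \ref{lem:rem}, with probability at least $1-\delta$ the error is at most $(1+o(1))\sigma\sqrt{h/N}+o(h/N)L$. So $\limsup N\ept^2/(d\kappa)\le1/(1-\eta)$. Finally let $\eta\to0$.
\end{proof}

\subsection{With many assets the plug-in estimator is optimal}

\begin{proof}[Proof of Proposition \ref{prop:cheb}]
For $K=0$ the error of the plug-in estimator is $\mathcal L_0-\mathcal E_0$. Chebyshev's inequality gives $|\mathcal L_0|\le\sigma\sqrt{2/(\delta N)}$ with probability at least $1-\delta/2$. For small $c_3$, Lemma \ref{lem:rem} applies with $h=0$. This proves the upper bound.

For the lower bound let $M:=\lfloor1/(30\delta)\rfloor$, and give intensity $M/(2d)$ to each of $me_1,\dots,me_d$. Call a coordinate \emph{observed} if its atom appears in the sample. Suppose that there are at most $M$ nonzero observations and that they are distinct. Then partition $\{1,\dots,d\}$ at random into $U_1,\dots,U_M$ as follows. Assign the observed coordinates by a uniformly random injection, and all others independently and uniformly.

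Let $G$ be the event that this construction applies and that $|U_l|\le2d/M$ for all $l$. The probability that some nonzero observation is repeated is at most $M^2/(4d)\le1/3600$. Chernoff's inequality handles the other two requirements, so $\P(G)\ge0.9$ if $c_3$ is small. On $G$, each $\one_{U_l}$ is simple with intensity at most $1$ and has at most one positive loss in the sample.

Let $U$ contain each coordinate with probability $1/M$, independently of everything else. Given the sample, the law of $U_l$ has density at most $e$ with respect to the law of $U$. Indeed, if $s\le M$ coordinates are observed, then $U_l$ avoids them with probability $1-s/M\le(1-1/M)^s$. It contains a given one of them, and no other, with probability $1/M$, and $(1-1/M)^{s-1}\ge1/e$.

Put $\xi_l:=\hR(\one_{U_l})/(1+r)$. Apply Lemma \ref{lem:thin} conditionally on $U$, with $n=1$ and $\theta=x^2$. This gives
\[
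\P(G\cap\{\xi_l>x\})\le e\delta/x^2\qquad\text{for }x\in(0,1].
\]
So the probability that $G$ occurs and some $\xi_l$ exceeds $1$ is at most $eM\delta\le0.1$. Also, the expectation of $\min\{(\xi_l)_+,1\}$ on $G$ is at most $2\sqrt{e\delta}$. By Markov's inequality, with probability at least $0.7$ the event $G$ occurs and $\sum_l\xi_l\le40M\sqrt\delta$. Subadditivity and \eqref{eq:simple} for $\one$ now yield
\[
\frac M2-r\sqrt{\frac M2}\le40(1+r)M\sqrt\delta.
\]
For small $c_3$ this forces $r\ge c/\sqrt\delta$.
\end{proof}

\subsection{The uniform rate}\label{sec:unif}

So far, a misleading portfolio was produced by the adversary or by an event of probability $\delta$. We now use part of the dimensions to build so many portfolios that some of them mislead on a typical sample.

\begin{proof}[Proof of Theorem \ref{thm:unif}]
\emph{Step 1: The laws.} Set $J:=\lfloor(d-1)/3\rfloor$ and $n:=\lfloor(\nu-4)/3\rfloor$. Then $J\ge\max\{2,d/5\}$, $n\ge1$, $n+1\ge\nu/5$ and $N\ge d^{3n+4}$. Put
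\[
\theta:=\frac1{64J},\qquad M:=48J^3\theta^{-n},\qquad\lambda:=\frac{n+1}e\,(16J)^{-1/(n+1)}.
\]
Consider a table with rows $l\le M$ and columns $j\le J$. To the cell $(l,j)$ attach the point
\[
x_{lj}:=m\,(e_j;\,1,l,l^2,\dots,l^{2J})\in\R^J\times\R^{2J+1}\subset\R^d.
\]
For $\pi\colon\{1,\dots,M\}\to\{1,\dots,J\}$, let $P_\pi$ give $x_{lj}$ intensity $\theta\lambda$ if $j=\pi(l)$, and intensity $\lambda$ otherwise. Since $n+1\le2^n$ and $128J\le d^3$, the total intensity is at most
\[
MJ\lambda\le\frac{48}{81e}\,d^{3n+4}<\frac N2.
\]
Moreover $J^2\lambda\le\nu d^2/2\le\alpha N/2$.

\emph{Step 2: The portfolios.} For a set $S$ of $J$ rows, the polynomial $p_S(l):=\prod_{l'\in S}(l-l')^2$ vanishes on $S$ and is at least $1$ on all other rows. It has degree $2J$. So there are portfolios $u_{S,j}$ with
\[
\langle u_{S,j},x_{lj'}\rangle=m\big(1_{\{j=j'\}}-p_S(l)\big).
\]
Set $w_S:=\sum_{j\le J}u_{S,j}$ and $a:=J\lambda$. All these portfolios are simple under every $P_\pi$. The intensity of $w_S$ lies in $[Ja/2,Ja]$. If $\pi=j$ on $S$, then the intensity of $u_{S,j}$ is $\theta a$.

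Let $\hR$ be subadditive and let the data be uncorrupted. Define the \emph{colour} of $S$ as the first index $j$ that maximizes $\hR(u_{S,j})$. It depends only on the data. Let $\mathcal A$ be the event that there is a set $S$ on which $\pi$ is constant and equal to the colour of $S$.

Suppose that $r^2\le Ja/16$. On $\mathcal A$, inequality \eqref{eq:simple} cannot hold for all these portfolios. Otherwise, for such a set $S$ with colour $j$,
\[
\frac{Ja}4\le\frac{Ja}2-r\sqrt{Ja}\le\hR(w_S)\le J\,\hR(u_{S,j})\le J\big(\theta a+r\sqrt{\theta a}\big)\le\frac a{64}+\frac{Ja}{32},
\]
which is false.

\emph{Step 3: If $\pi$ is uniformly distributed, then $\P(\mathcal A)>\frac12$.} Let $N_{lj}$ be the number of observations equal to $x_{lj}$. Call a row \emph{regular} if all its counts are at most $n$. We have
\[
\P(N_{lj}>n)\le\Big(\frac{e\lambda}{n+1}\Big)^{n+1}=\frac1{16J}.
\]
By Markov's inequality, at least $M/2$ rows are regular with probability at least $\frac78$. Condition on data with this property.

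The mass at $0$ does not depend on $\pi$, so the likelihood is proportional to $\prod_l\theta^{N_{l,\pi(l)}}$. Hence the values $\pi(l)$ are conditionally independent. In a regular row, each value has conditional probability at least $p:=\theta^n/J$.

Let $j_*$ be a most frequent colour among the sets of $J$ regular rows. By a coupling, the set of regular rows with $\pi(l)=j_*$ contains a set $\mathcal M$ that includes each regular row independently with probability $p$. Its expected size is at least $pM/2=24J^2$. By Chebyshev's inequality, $|\mathcal M|\ge3J^2$ with probability at least $0.98$.

Given its size, $\mathcal M$ is uniformly distributed. If the size is at least $3J^2$, we may generate $\mathcal M$ by drawing $3J$ independent uniform sets of $J$ regular rows and enlarging their union at random. Each of these sets has colour $j_*$ with probability at least $1/J$. So one of them does with probability at least $1-e^{-3}$, and then $\mathcal A$ occurs. Altogether
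\[
\P(\mathcal A)\ge\tfrac78\cdot0.98\cdot(1-e^{-3})>\tfrac12.
\]

\emph{Step 4: Conclusion.} For some fixed $\pi$, the event $\mathcal A$ has probability larger than $\frac12$ under $P_\pi$. By Step 2, uniform accuracy $\varepsilon$ with $\delta\le\frac12$ therefore requires
\[
N\varepsilon^2>\frac{J^2\lambda}{16}\ge c\,\nu\,d^{\,2-5/\nu}.
\]
This proves (a).

In (b) we have $d^{-5/\nu}\ge e^{-5}$. The lower bound then follows from (a), Theorem \ref{thm:pt} and $\eun\ge\ept$. The upper bound is the uniform case of Theorem \ref{thm:upper}, where $k\le5\kappa+10\nu d$.
\end{proof}

\end{document}
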